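\documentclass[prx]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem*{theorem}{Theorem}
\newcommand{\avg}[1]{\langle #1\rangle}

\begin{document}

\title{A short proof of convergence for adaptive Monte Carlo with normalizing flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Local Monte Carlo moves mix slowly on multimodal distributions. One remedy is to add nonlocal Metropolis-Hastings proposals from a generative model trained on the output of the sampler. Gabri\'e, Rotskoff, and Vanden-Eijnden showed that, in continuous time and with a model that tracks the law of the sampler exactly, the $\chi^2$-divergence from the target obeys an explicit exponential bound whose rate does not depend on the energy barriers. Their derivation couples a dissipation estimate to a minimum principle. Here we prove the same bound, with the same constants, using neither. We measure the error by one number, which local moves cannot increase and which a resampling step squares. Duhamel's formula then gives a closed scalar inequality whose solution is the bound. The proof needs no smoothness of the solution and no reversibility of the local dynamics.
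\end{abstract}

\maketitle

\section{Introduction}

A Markov chain that moves by small steps needs a long time to balance the weights of well-separated modes. Independent proposals can cross between modes at once, but they are accepted only if the proposal distribution resembles the target. Adaptive methods learn such a distribution while sampling~\cite{CV,HHH}, and generative models now supply flexible families in which to do so~\cite{review}.

Gabri\'e, Rotskoff, and Vanden-Eijnden~\cite{GRV} alternate Langevin steps with proposals from a normalizing flow fitted to the current walkers. Their main theoretical result is a convergence bound for the continuous-time limit with instantaneous learning. Its derivation follows two quantities by two methods. An energy computation controls the $\chi^2$-divergence in terms of the minimum of the ratio between the current density and the target. A pointwise argument at a moving minimizer then controls this minimum, and the two estimates are combined by an integration in time.

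The purpose of this note is to replace these steps by a single estimate. Its contributions are the following:
\begin{itemize}
\item We exhibit an error measure $N$ that is squared by each resampling step. This takes the place of both the energy computation and the minimum principle.
\item We deduce the bound of Ref.~\cite{GRV} by applying $N$ once to the integrated equation. No spatial derivative is taken, and the infimum of the density ratio need not be attained.
\item We observe that the bound is sharp, and that the same proof covers every $L^p$ norm and nonreversible local dynamics.
\end{itemize}
The theorem itself is due to Ref.~\cite{GRV}, and the splitting of the Metropolis kernel on which we rely is classical (see Sec.~\ref{sec:previous}). The complete proof is in Appendix~\ref{app:proof}.

\section{Local Moves and Resampling in Continuous Time}

Let $\nu_*(dx)=\rho_*(x)dx$, with $\rho_*\propto e^{-U_*}$, be the target probability measure on $\Omega\subset\mathbb R^d$. Write $\avg{f}=\int f\,d\nu_*$ and $\|f\|=\avg{f^2}^{1/2}$. We describe a probability density $\rho$ by its \emph{ratio} $g=\rho/\rho_*$, so a ratio is any function $g\ge0$ with $\avg g=1$. Infima and suprema over $\Omega$ are essential ones.

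\subsection{Markov Operators}
Call a linear operator $K$ on $L^1(\nu_*)$ \emph{Markov} if it preserves positivity, constants, and the mean $\avg{\cdot}$. Such an operator satisfies
\begin{equation}
\label{eq:markov}
\sup(-Kf)\le\sup(-f),\qquad \|Kf\|\le\|f\| .
\end{equation}
The first inequality is immediate. The second is the mean of Jensen's inequality $(Kf)^2\le K(f^2)$.

Both kinds of move act on ratios by Markov operators. Langevin dynamics acts by the semigroup $P_t$ generated by $L=-\nabla U_*\cdot\nabla+\Delta$. As usual, the diffusion is taken to be nonexplosive, and reflected at the boundary if there is one, so that $\nu_*$ is invariant. A Metropolis-Hastings step with independent proposal density $q\rho_*$ acts by
\begin{equation}
\label{eq:K}
K_qf(x)=f(x)+\int_\Omega\min\bigl(q(x),q(y)\bigr)\bigl(f(y)-f(x)\bigr)\,\nu_*(dy).
\end{equation}
This operator is Markov for every ratio $q$: the weights $\min(q(x),q(y))$ are nonnegative and symmetric, and their integral in $y$ is at most $\avg q=1$.

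\subsection{Evolution of the Density}
Let $g_t$ and $\hat g_t$ be the ratios of the sampler and of the generative model. With resampling at rate $\alpha\ge0$, the equation studied in Ref.~\cite{GRV} is
\begin{equation}
\label{eq:pde}
\partial_tg_t=Lg_t+\alpha\bigl(K_{\hat g_t}g_t-g_t\bigr).
\end{equation}
By a solution we mean a measurable family of ratios satisfying the integrated (Duhamel) form
\begin{equation}
\label{eq:duhamel}
g_t=e^{-\alpha t}P_tg_0+\alpha\int_0^te^{-\alpha(t-s)}P_{t-s}K_{\hat g_s}g_s\,ds .
\end{equation}
This is the decomposition of the law of a walker according to its last resampling attempt. It includes all classical solutions of Eq.~\eqref{eq:pde}, as we check in Appendix~\ref{app:classical}.

\section{Convergence of the Adaptive Sampler}

\subsection{Convergence Rate}
The Pearson $\chi^2$-divergence from the target and the smallest value of the ratio are
\begin{equation}
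D_t=\|g_t-1\|^2,\qquad G_t=\inf g_t\in[0,1].
\end{equation}

\begin{theorem}[Gabri\'e, Rotskoff, and Vanden-Eijnden]
Let $g_t$ be a solution with $\hat g_t=g_t$. If $D_{t_0}<\infty$ and $G_{t_0}>0$ for some $t_0\ge0$, then for all $t\ge t_0$
\begin{equation}
\label{eq:main}
D_t\le\frac{D_{t_0}}{\bigl(G_{t_0}(e^{\alpha(t-t_0)}-1)+1\bigr)^2}.
\end{equation}
\end{theorem}

The right side decreases with $G_{t_0}$, so the version with a pointwise infimum follows. We also recover the companion estimate of Ref.~\cite{GRV} for an arbitrary model $\hat g_t$, trained or not: if $D_{t_0}<\infty$, then
\begin{equation}
\label{eq:general}
D_t\le D_{t_0}\exp\Bigl(-2\alpha\int_{t_0}^t\hat G_s\,ds\Bigr),\qquad \hat G_s=\inf\hat g_s .
\end{equation}

The mechanism behind Eq.~\eqref{eq:main} is as follows. A resampling step multiplies the size of the error $f=g-1$ by at most the deficit $1-\inf\hat g$ of the proposal. When $\hat g=g$, this deficit is $\sup(-f)$, which is itself a size of $f$. An error measure that includes it is therefore squared at each step. Squaring at rate $\alpha$ corresponds to the equation $\dot y=\alpha(y^2-y)$, and Eq.~\eqref{eq:main} is its solution.

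\subsection{Sharpness}
The bound cannot be improved without further information on the local dynamics. Suppose that a reflecting wall separates a region $B$ of mass $b\in(0,1)$ from the rest of $\Omega$, and let $u=\mathbf 1_B/b$. Then $P_tu=u$. For $g=1+y(u-1)$ with a constant $y\in[0,1]$, Eq.~\eqref{eq:K} gives $K_gg=1+y^2(u-1)$. Hence $g_t=1+y_t(u-1)$ is a solution whenever $\dot y=\alpha(y^2-y)$ and $y_0\in(0,1)$. It has $G_t=1-y_t$ and $D_t=(b^{-1}-1)y_t^2$, which gives equality in Eq.~\eqref{eq:main} at all times. Every pair $G_0\in(0,1)$, $D_0\in(0,\infty)$ arises in this way.

\subsection{Other Norms, Other Local Dynamics, and Discrete Time}
The proof uses only that the operators $P_t$ are Markov, so it applies to any target-preserving local dynamics, reversible or not. The norm $\|\cdot\|$ can also be replaced by the $L^p(\nu_*)$ norm for any $1\le p\le\infty$, since Markov operators contract all of these. This gives
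\begin{equation}
\|g_t-1\|_{L^p}\le\frac{\|g_0-1\|_{L^p}}{G_0(e^{\alpha t}-1)+1}.
\end{equation}
For $p=1$ this is a total variation bound that does not require $D_0<\infty$. Finally, for the discrete scheme $g_{n+1}=PK_{g_n}g_n$, with $P$ Markov and $0<D_0<\infty$, iterating the one-step inequality~\eqref{eq:square} gives $D_n\le(1-G_0)^{2^{n+1}-2}D_0$.

\section{Conclusions}

\subsection{Relation to Previous Works}
\label{sec:previous}
The closest earlier argument is the original one~\cite{GRV}. It differentiates $D_t$, integrates by parts, and symmetrizes a double integral to obtain $\dot D_t\le-2\alpha G_tD_t$. It then evaluates the equation along a differentiable curve of minimizers of $g_t$ to obtain $\dot G_t\ge\alpha G_t(1-G_t)$. This second inequality is solved, inserted into the first, and integrated. Such a curve of minimizers need not exist, for instance when the infimum is approached at infinity. The proof below shares only the solution of a logistic inequality with this derivation. The lower bound on $G_t$ comes out at the end, together with Eq.~\eqref{eq:main}, and is not an intermediate step.

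Splitting a multiple of the target off a kernel is Doeblin's method. Its use for independent proposals is standard: see Mengersen and Tweedie~\cite{MT}, and Holden, Hauge, and Holden~\cite{HHH} for adaptive proposals. Holden~\cite{Holden} proved the corresponding contraction in the relative supremum norm, which already implies a squaring in that norm when the proposal is the current law. Chauveau and Vandekerkhove~\cite{CV} exploited this feedback between the law and the proposal in discrete time. Integrating a quadratic equation as in Eq.~\eqref{eq:duhamel} goes back to Wild~\cite{Wild}, and our last scalar step is a Gronwall argument of Bihari's type~\cite{Bihari}. What we add is the choice of $N$, which makes the continuous-time estimate close on itself with the exact constants, for ratios that may be unbounded.

Related nonlinear samplers have been analyzed through the dissipation of a divergence. Clart\'e, Diez, and Feydy~\cite{CDF} treat Metropolis-Hastings chains with law-dependent proposals on a compact space. Lindsey, Weare, and Zhang~\cite{LWZ} and Lu, Slep\v cev, and Wang~\cite{LSW} treat teleportation and birth-death dynamics, whose jump terms differ from the one in Eq.~\eqref{eq:pde}.

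\subsection{Outlook}
The identity $\hat g_t=g_t$ is an idealization, and we have not addressed finite ensembles or the optimization of the flow. In the proof it enters only through the inequality $\inf\hat g_t\ge\inf g_t$. To carry the bound over to a trained model, it would therefore suffice to show that the model underweights the target no more severely than the sampler does.

\appendix

\section{Proof of the Convergence Bounds}
\label{app:proof}

By the semigroup property, Eq.~\eqref{eq:duhamel} can be restarted at any time, so we take $t_0=0$. Set $f_t=g_t-1$, which has mean zero. Markov operators fix constants and the weights in Eq.~\eqref{eq:duhamel} add up to one, so
\begin{equation}
\label{eq:f}
f_t=e^{-\alpha t}P_tf_0+\alpha\int_0^te^{-\alpha(t-s)}P_{t-s}K_{\hat g_s}f_s\,ds .
\end{equation}
We first suppose that $D_t$ is bounded on bounded time intervals, as is implicit in Ref.~\cite{GRV}. The last subsection removes this assumption.

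\subsection{Resampling squares the error}
Given a ratio $q$, put $\delta=1-\inf q$ and write $q=1-\delta+\delta v$, where $v$ is again a ratio (take $v=1$ if $\delta=0$). Then $\min(q(x),q(y))=1-\delta+\delta\min(v(x),v(y))$. For $\avg f=0$, Eq.~\eqref{eq:K} becomes
\begin{equation}
\label{eq:split}
K_qf=f-(1-\delta)f+\delta(K_vf-f)=\delta K_vf .
\end{equation}
Fix $c>0$ and define, for $f$ of mean zero,
\begin{equation}
N(f)=\max\bigl(\sup(-f),\;c\|f\|\bigr).
\end{equation}
This functional is nonnegative, convex, and positively homogeneous. By Eq.~\eqref{eq:markov}, Markov operators do not increase it. If $q=1+f$, then $\delta=\sup(-f)\le N(f)$, and Eq.~\eqref{eq:split} gives
\begin{equation}
\label{eq:square}
N(K_{1+f}f)=\delta N(K_vf)\le N(f)^2 .
\end{equation}

\subsection{Proof of Eq.~\eqref{eq:main}}
If $G_0=1$, then $D_0=0$ and the claim is contained in Eq.~\eqref{eq:general}, proved independently below. Otherwise choose $c=(1-G_0)/\sqrt{D_0}$, so that $N(f_0)=1-G_0>0$. Applying $N$ to Eq.~\eqref{eq:f} with $\hat g_s=1+f_s$, and using Eq.~\eqref{eq:square}, we get
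\begin{equation}
\label{eq:closed}
N(f_t)\le e^{-\alpha t}(1-G_0)+\alpha\int_0^te^{-\alpha(t-s)}N(f_s)^2\,ds=:y_t .
\end{equation}
The function $y$ is positive and locally Lipschitz, and $\dot y=\alpha(N(f_t)^2-y)\le\alpha(y^2-y)$ almost everywhere. Thus $z=1/y-1$ satisfies $\dot z\ge\alpha z$, and $z_t\ge z_0e^{\alpha t}=G_0e^{\alpha t}/(1-G_0)$. Therefore
\begin{equation}
c\sqrt{D_t}\le N(f_t)\le\frac1{1+z_t}\le\frac{1-G_0}{G_0(e^{\alpha t}-1)+1}.
\end{equation}
Dividing by $c$ and squaring gives Eq.~\eqref{eq:main}. \qed

\subsection{Proof of Eq.~\eqref{eq:general}}
For an arbitrary model, Eq.~\eqref{eq:split} gives $\|K_{\hat g_s}f_s\|\le(1-\hat G_s)\|f_s\|$. Taking norms in Eq.~\eqref{eq:f},
\begin{equation}
e^{\alpha t}\|f_t\|\le\|f_0\|+\alpha\int_0^t(1-\hat G_s)\,e^{\alpha s}\|f_s\|\,ds .
\end{equation}
Gronwall's lemma yields $\|f_t\|\le\|f_0\|\exp(-\alpha\int_0^t\hat G_s\,ds)$. \qed

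\subsection{Removing the boundedness assumption}
In both proofs, keep the same $c$ and replace $\|f\|$ by
\begin{equation}
\|f\|_{(m)}=\sup\bigl\{\avg{f\psi}:\ \|\psi\|\le1,\ |\psi|\le m\bigr\}.
\end{equation}
This norm is bounded along every solution, since $\|f_t\|_{(m)}\le m\avg{|f_t|}\le2m$. A Markov operator does not increase it, because its adjoint also preserves positivity, constants, and means, and hence maps the set of admissible $\psi$ into itself. We still have $N(f_0)=1-G_0$, because $\|f_0\|_{(m)}\le\|f_0\|$. The proofs thus give the stated bounds with $\|f_t\|_{(m)}^2$ in place of $D_t$, and $\|f_t\|_{(m)}$ increases to $\|f_t\|$ as $m\to\infty$.

Each functional applied to Eq.~\eqref{eq:f} is a supremum of continuous linear functionals on $L^1(\nu_*)$. This justifies its measurability along the solution and its passage under the time integral.

\section{Classical Solutions Satisfy the Integrated Equation}
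\label{app:classical}

We verify that working with Eq.~\eqref{eq:duhamel} imposes no extra condition at infinity. Let $g_t$ be a family of ratios, $C^1$ in time and $C^2$ in space, that solves Eq.~\eqref{eq:pde} with no flux through the boundary. Then $w_t=e^{\alpha t}g_t$ solves $\partial_tw_t=Lw_t+F_t$, where $F_t=\alpha e^{\alpha t}K_{\hat g_t}g_t\ge0$. Let $X$ be the Langevin diffusion. By It\^o's formula,
\begin{equation}
w_{t-s}(X_s)+\int_0^sF_{t-r}(X_r)\,dr,\qquad 0\le s\le t,
\end{equation}
is a nonnegative local martingale, hence a supermartingale. It follows that $w_t\ge P_tw_0+\int_0^tP_{t-s}F_s\,ds$. Both sides have mean $e^{\alpha t}$, so they agree almost everywhere, which is Eq.~\eqref{eq:duhamel}. If $g_t$ is classical only for $t>0$ and attains $g_0$ in $L^1(\nu_*)$, start from a positive time and let that time tend to zero.

\end{document}
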